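\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{natbib}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\dist}{dist}

\title{Sharp integrability conditions for the size of\\ random Delaunay triangulations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Data with complicated structure have long Delaunay edges. These edges can inflate Delaunay outlyingness, and in dimension $k\ge3$ they can make the triangulation very large. We show that their number is controlled by the integrability of the density alone. For every square-integrable density with bounded support, the triangulation has linear expected size and the mean degree tends to a universal constant. No exponent below $2$ has this property in all dimensions. In $\R^3$ the critical exponent is $4/3$, and for $1<q\le4/3$ the worst growth rate over densities in $L^q$ is $n^{2q/(5q-4)+o(1)}$. For independent points with densities at most $\phi$ on the unit cube, the expected mean degree is at most $\phi^{(k-1)/(2k+2)}$ up to logarithms of $\phi$, which is sharp in every odd dimension. The proofs rest on a Fourier-analytic bound for the number of nearly empty spheres that pass close to a given measure.
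\end{abstract}

\emph{Running headline:} Size of random Delaunay triangulations

\section{Introduction}

\citet{Hei} scores an observation by the geometric mean of the lengths of its Delaunay edges. The score is intended for data with complicated structure. Its theory, however, treats strictly convex supports, where the longest edge tends to zero. When the support has holes, long edges bridge them at every sample size. Such edges are the only way for an ordinary observation to receive a large score. In dimension $k\ge3$ they may also outnumber the observations by a polynomial factor. We therefore ask how many long edges a sample has, and which nonparametric assumptions keep its triangulation small.

We answer these questions in terms of the $L^q$ norms of the density. The support is an arbitrary bounded set, and the density need not be continuous or bounded from above or below.
\begin{itemize}
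\item If $q>2k/(k+1)$, the triangulation has linear expected size, and its size obeys the same law of large numbers as for a homogeneous Poisson process. The smallest exponent that works in all dimensions is exactly $2$.
\item In $\R^3$, linearity holds for $q>4/3$ and fails for $q<4/3$. We find the exact growth exponent for every $q>1$.
\item If the densities on the unit cube are at most $\phi$, the largest possible expected number of edges is $\min\{n^2,n\phi^{(k-1)/(2k+2)}\}$ for every odd $k$, up to logarithms of $\phi$. This determines the smoothed complexity of the Delaunay graph in the bounded-density model of \citet{BV}.
\end{itemize}

The earlier linear bounds for $k\ge3$ that we know of concern special distributions. \citet{Dwy} treated the uniform distribution on a ball. The cube was treated by \citet{Ber}, \citet{Bie} and \citet{HH}. \citet{Eri05} proved a linear bound for deterministic sets of minimal order of spread in $\R^3$, a condition that random samples do not satisfy. For arbitrary densities, single Voronoi cells are understood \citep{GC}. There is also a general law of large numbers \citep{PY}, but applying it to the size of the triangulation requires control of large degrees, which is the difficulty addressed here. Related results on convex hulls are in \citet{Bru} and \citet{DGGT}.

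Section \ref{sec:def} fixes the notation. Section \ref{sec:main} states the upper bounds and a consequence for outlier detection. Section \ref{sec:ex} gives the lower bounds, and Section \ref{sec:disc} lists what remains open. The Appendix contains all proofs.

\section{Delaunay outlyingness and the size of the triangulation}\label{sec:def}

Throughout, $k\ge3$. A finite set $F\subset\R^k$ is in \emph{general position} if no hyperplane contains $k+1$ of its points and no sphere contains $k+2$. All random sets below have this property almost surely.

\begin{definition}
A subset of $F$ is a \emph{Delaunay face} if it lies on the boundary of an open ball that contains no point of $F$. Faces with two points are \emph{edges}, and faces with $k+1$ points are \emph{simplices}. We write $\mathcal{DT}(F)=(F,E)$ for the graph formed by the edges.
\end{definition}

\begin{definition}[\citealp{Hei}]
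The \emph{Delaunay outlyingness} $f_F(x)$ of $x\in F$ is the geometric mean of the lengths of the edges that contain $x$.
\end{definition}

We use the following standard facts.
\begin{itemize}
\item A face remains a face when other points are deleted.
\item If $|F|>k$, every face lies in a simplex, and the simplices triangulate the convex hull of $F$. The map $x\mapsto(x,|x|^2)$ lifts them to the lower facets of a convex polytope.
\item If a ball contains exactly two points of $F$, they form an edge. This follows by shrinking the ball.
\item For $k=3$ the link of each vertex is a planar graph. Hence there are at most $2|E|$ triangles and at most $|E|$ simplices.
\end{itemize}

Let $X_1,\dots,X_n$, $n>k$, be independent points of $[0,1]^k$ with densities $p_1,\dots,p_n$, and put $p=n^{-1}\sum_ip_i$. Let $U_n=\{X_1,\dots,X_n\}$ and $\mathcal{DT}(U_n)=(U_n,E_n)$. Denote the number of simplices by $T_n$. The total number of faces is at most $2^{k+1}T_n$. Any bounded support can be moved into the unit cube by a similarity.

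The letters $C,c$ denote positive constants that depend only on $k$ and on the exponent $q$ in use. We write $s\lesssim t$ for $s\le Ct$, and $q'=q/(q-1)$. The closed ball with centre $x$ and radius $r$ is $\mathbb B(x,r)$.

\section{A linearity property}\label{sec:main}

Let $D=\mathbb B(0,12c_0)$, where $c_0=2\sqrt k+1$. We represent spheres by elements of the $(k+2)$-dimensional space
\[
\mathcal Q=\{\,g(x)=\kappa|x|^2+\xi\cdot x+\gamma\,\},\qquad
\|g\|^2=\kappa^2+|\xi|^2+\gamma^2 .
\]
For an intensity $\rho\ge0$ we write $\mu=\rho\,dx$. The first lemma limits the number of spheres that have little mass inside but some mass close to the boundary.

\begin{lemma}\label{lem:spheres}
Let $1<q\le2$ and $L\ge2$. Let $\rho\in L^q$ vanish outside a Borel set $V\subset D$. Suppose that a finite set $\mathcal G\subset\mathcal Q$ has the following properties.
\begin{enumerate}
\item[(a)] For distinct $g,g'\in\mathcal G$ we have $\|g-g'\|\ge1$, and there is $b\in D$ with $\dist(b,V)\ge1/2$ and $|g(b)-g'(b)|\le1$.
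\item[(b)] For $g\in\mathcal G$ we have $\mu\{|g|\le1\}\ge1/L$ and $\mu\{g<0\}\le L$.
\end{enumerate}
Then $|\mathcal G|\lesssim L^C\|\rho\|_q^{q'}$.
\end{lemma}

The second lemma is the main estimate. It counts the simplices that bridge a gap.

\begin{lemma}\label{lem:cross}
Let $A,B\subset D$ be compact convex sets with $\dist(A,B)\ge1$. Let $\Pi$ be a Poisson process on $D$ with intensity $\rho$. Let $1<q\le2$ and $N\ge\max\{3,\|\rho\|_q\}$. Call a simplex of $\Pi$ \emph{crossing} if it has a vertex in $A$ and a vertex in $B$, and let $S$ be the number of crossing simplices.

There is a subfamily of \emph{regular} crossing simplices, of size $S^*$, such that
\[
\E S\le2\,\E S^*+C
\qquad\text{and, almost surely,}\qquad
S^*\lesssim N^{q'(k-1)/(2k)}\log^CN .
\]
If $\rho$ vanishes outside $A\cup B$, the number of regular simplices with exactly $j+1$ vertices in $A$ is almost surely
\begin{equation}\label{eq:mixed}
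\lesssim\Big(\|\rho\one_A\|_q^{\,j}\,\|\rho\one_B\|_q^{\,k-1-j}\Big)^{q'/(2k)}\log^CN .
\end{equation}
\end{lemma}

To prove it, we attach to each simplex a region of $\mathcal Q$ whose spheres enclose exactly its vertices. These regions are disjoint, and Lemma \ref{lem:spheres} bounds their total volume. Summing the resulting estimate over all scales gives the following theorems.

\begin{theorem}\label{thm:phi}
Let $\alpha_k=\frac{k-1}{2(k+1)}$. If $p\le\phi$, then
\[
\E|E_n|\lesssim n\,\phi^{\alpha_k}\log^C(3\phi).
\]
\end{theorem}

\begin{theorem}\label{thm:linear}
Suppose that $q>\frac{2k}{k+1}$, or that $k=3$ and $q>\frac43$. Then
\[
\E T_n\lesssim n\|p\|_q .
\]
If the points are i.i.d.\ with a fixed density $p\in L^q$, then
\[
T_n/n\to\tau_k\qquad\text{and}\qquad 2|E_n|/n\to\nu_k\qquad\text{in }L^1 .
\]
Here $\tau_k$ is the mean number of simplices per point, and $\nu_k$ the mean degree, for a homogeneous Poisson process in $\R^k$.
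\end{theorem}

For example, $\tau_3=24\pi^2/35$ and $\nu_3=2+48\pi^2/35$ \citep{Mei}. In three dimensions we can also treat the remaining exponents.

\begin{theorem}\label{thm:sub}
If $k=3$ and $1<q\le\frac43$, then
\[
\E T_n\lesssim(n\|p\|_q)^{2q/(5q-4)}\log^C(n\|p\|_q).
\]
\end{theorem}

Lemma \ref{lem:cross} also bounds the number of false alarms of Delaunay outlyingness. The outliers may be arbitrarily many, and they may be chosen after seeing the sample.

\begin{corollary}\label{cor}
Let $p\in L^2$, $N=n\|p\|_2$ and $0<\delta\le1$. The expected number of edges of length at least $\delta$ is at most $C_{k,\delta}N^{1-1/k}\log^CN$. The same bound holds for the expected size of a set $Z_n\subset U_n$ such that
\[
f_{U_n\cup F}(x)\le\delta\qquad\text{for all }x\in U_n\setminus Z_n
\]
and all finite $F\subset\R^k$ with $U_n\cup F$ in general position.
\end{corollary}

\section{Examples}\label{sec:ex}

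\subsection{Data near two skew flats}\label{sec:flats}

Points on two skew lines are the classical example of a quadratic triangulation; see \citet{Eri03} for related constructions. We use a thickened version in higher dimensions. Put
\[
a=\lfloor(k-1)/2\rfloor,\qquad\beta_k=\frac{a}{2(k-a)} .
\]
Write $\R^k=\R^a\times\R^a\times\R^{k-2a}$, and fix a unit vector $e$ in the last factor. For an integer $m\ge2$, consider the points
\[
(u,0,0)\quad\text{and}\quad(0,v,e),\qquad u,v\in\{1/m,2/m,\dots,1\}^a .
\]
Centre a box at each point. Its half-side is $\varepsilon/m$ in the $a$ directions of its own flat and $\varepsilon/m^2$ in the other directions, where $\varepsilon=\varepsilon(k)$ is small. The boxes have total volume of order $m^{-a/\beta_k}$. We show in the Appendix that about $m^a$ points drawn from them have about $m^{2a}$ edges.

\subsection{Sharpness of the exponents}

Combining scaled copies of this configuration gives the lower bounds.

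\begin{theorem}\label{thm:lower}
The following statements hold for i.i.d.\ samples in $[0,1]^k$.
\begin{enumerate}
\item[(i)] For all $n>k$ and $\phi\ge1$ there is a density $p\le\phi$ with
$\E|E_n|\gtrsim\min\{n^2,n\phi^{\beta_k}\}$.
\item[(ii)] If $q>1$ and $(1-1/q)/\beta_k<b<1$, there is a fixed density $p\in L^q$ with
$\liminf_n n^{-2/(1+b)}\,\E|E_n|>0$.
\end{enumerate}
\end{theorem}

For odd $k$ we have $\beta_k=\alpha_k$, so Theorem \ref{thm:phi} is sharp up to the logarithm. By (ii), linearity fails whenever $q<1/(1-\beta_k)$. This bound tends to $2$ as $k\to\infty$, so $q=2$ is the smallest exponent that works in every dimension. For $k=3$ the bound equals $4/3$, and $2/(1+b)$ can be taken arbitrarily close to $2q/(5q-4)$. Thus the three-dimensional exponents in Theorems \ref{thm:linear} and \ref{thm:sub} are optimal.

\section{Discussion}\label{sec:disc}

Holes and rough boundaries do not by themselves make a random Delaunay triangulation large. For every square-integrable density with bounded support, Delaunay outlyingness involves a bounded number of edges per point on average. Only a vanishing fraction of the ordinary observations can be pushed above a fixed threshold. Superlinear growth requires the density to be strongly concentrated.

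Several questions remain open. For a fixed $k\ge4$ we only locate the critical exponent between $1/(1-\beta_k)$ and $2k/(k+1)$. For odd $k$ the lower value is $2(k+1)/(k+3)$, which is also the Stein--Tomas exponent of Fourier restriction theory. We conjecture that it is the true threshold. For even $k$ there is a gap between Theorems \ref{thm:phi} and \ref{thm:lower}(i). Finally, for $k=3$ and $q=4/3$ we do not know whether the logarithmic factor is needed.

\begin{thebibliography}{99}\small
\bibitem[Andrews(1963)]{And} Andrews, G. E. (1963). A lower bound for the volume of strictly convex bodies with many boundary lattice points. \emph{Trans. Amer. Math. Soc.} 106.
\bibitem[Arya et al.(2012)]{AFM} Arya, S., da Fonseca, G. D. and Mount, D. M. (2012). Polytope approximation and the Mahler volume. \emph{Proc. SODA}.
\bibitem[Beier and V\"ocking(2004)]{BV} Beier, R. and V\"ocking, B. (2004). Random knapsack in expected polynomial time. \emph{J. Comput. System Sci.} 69.
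\bibitem[Bernal(1989)]{Ber} Bernal, J. (1989). On the expected complexity of the 3-dimensional Voronoi diagram. NISTIR 89-4100.
\bibitem[Bienkowski et al.(2005)]{Bie} Bienkowski, M., Damerow, V., Meyer auf der Heide, F. and Sohler, C. (2005). Average case complexity of Voronoi diagrams of $n$ sites from the unit cube. \emph{Proc. EuroCG}.
\bibitem[Brunel(2017)]{Bru} Brunel, V.-E. (2017). Uniform deviation and moment inequalities for random polytopes with general densities in arbitrary convex bodies. arXiv:1704.01620.
\bibitem[Callahan and Kosaraju(1995)]{CK} Callahan, P. B. and Kosaraju, S. R. (1995). A decomposition of multidimensional point sets with applications to $k$-nearest-neighbors and $n$-body potential fields. \emph{J. ACM} 42.
\bibitem[Cand\`es(1999)]{Can} Cand\`es, E. J. (1999). Harmonic analysis of neural networks. \emph{Appl. Comput. Harmon. Anal.} 6.
\bibitem[Devillers et al.(2016)]{DGGT} Devillers, O., Glisse, M., Goaoc, X. and Thomasse, R. (2016). Smoothed complexity of convex hulls by witnesses and collectors. \emph{J. Comput. Geom.} 7.
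\bibitem[Dwyer(1991)]{Dwy} Dwyer, R. A. (1991). Higher-dimensional Voronoi diagrams in linear expected time. \emph{Discrete Comput. Geom.} 6.
\bibitem[Erickson(2003)]{Eri03} Erickson, J. (2003). Nice point sets can have nasty Delaunay triangulations. \emph{Discrete Comput. Geom.} 30.
\bibitem[Erickson(2005)]{Eri05} Erickson, J. (2005). Dense point sets have sparse Delaunay triangulations. \emph{Discrete Comput. Geom.} 33.
\bibitem[Gibbs and Chen(2018)]{GC} Gibbs, I. and Chen, L. (2018). Asymptotic properties of random Voronoi cells with arbitrary underlying density. arXiv:1811.11670.
\bibitem[Har-Peled and Harb(2022)]{HH} Har-Peled, S. and Harb, E. (2022). Revisiting random points: combinatorial complexity and algorithms. arXiv:2208.03829.
\bibitem[Heikkil\"a(2018)]{Hei} Heikkil\"a, M. (2018). Nonparametric geometric outlier detection. arXiv:1811.05169.
\bibitem[Last and Penrose(2017)]{LP} Last, G. and Penrose, M. (2017). \emph{Lectures on the Poisson Process}. Cambridge University Press.
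\bibitem[Meijering(1953)]{Mei} Meijering, J. L. (1953). Interface area, edge length, and number of vertices in crystal aggregates with random nucleation. \emph{Philips Res. Rep.} 8.
\bibitem[Penrose and Yukich(2003)]{PY} Penrose, M. D. and Yukich, J. E. (2003). Weak laws of large numbers in geometric probability. \emph{Ann. Appl. Probab.} 13.
\bibitem[Stein(1993)]{Ste} Stein, E. M. (1993). \emph{Harmonic Analysis}. Princeton University Press.
\end{thebibliography}

\section*{Appendix: Proofs}

Three devices below come from earlier work. The test functions in the first proof are modelled on ridgelets \citep{Can}, and they are estimated by the usual almost orthogonality method \citep{Ste}. Playing primal volumes against dual volumes is in the spirit of \citet{And} and \citet{AFM}. The reduction to separated pairs of cubes follows \citet{CK} and \citet{Eri05}.

We use the Mecke formula \citep[Chapter 4]{LP}. For a Poisson process $\Pi$ with intensity measure $\mu$ and a measurable $H\ge0$, it states that
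\[
\E\sum_{x\in\Pi}H(x,\Pi\setminus\{x\})=\E\int H(x,\Pi)\,\mu(dx).
\]
We also use its iteration for tuples of distinct points.

\begin{proof}[Proof of Lemma \ref{lem:spheres}]
\emph{Truncation.} Define $M$ by $M^{q-1}=2L\|\rho\|_q^q$, and let $\rho_0=\rho\one_{\{\rho\le M\}}$. The mass removed is at most $M^{1-q}\|\rho\|_q^q=1/(2L)$, and
\begin{equation}\label{eq:trunc}
\|\rho_0\|_2^2\le M^{2-q}\|\rho\|_q^q\lesssim L^C\|\rho\|_q^{q'} .
\end{equation}

\emph{A test function.} Fix a smooth $\chi\ge0$ supported in $[-2,2]$ and equal to $1$ on $[-1,1]$. Fix smooth $\chi_0,\dots,\chi_{k+1}$ supported in $[-2,-1]$ with $\int s^i\chi_j(s)\,ds=\delta_{ij}$ for $0\le i,j\le k+1$. For $R\ge2$ put
\[
\psi(s)=\chi(s)-\sum_{j=0}^{k+1}\Big(\int t^j\chi(t)\,dt\Big)R^{-j-1}\chi_j(s/R).
\]
The subtracted sum is $O(1/R)$ and is supported on the negative axis. Take $R=CL^2$ with $C$ large. Then (b) gives
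\begin{equation}\label{eq:large}
I(g):=\int\psi(g(x))\rho_0(x)\,dx\ge\frac1{4L},\qquad g\in\mathcal G .
\end{equation}
Write $\psi(s)=\int\Psi(t)e^{its}dt$. The moments of $\psi$ of orders $0,\dots,k+1$ vanish, its support lies in $[-2R,2]$, and $\|\psi\|_1+\|\psi''\|_1\lesssim1$. Hence
\[
|\Psi(t)|\lesssim\min\{(R|t|)^{k+2},|t|^{-2}\}.
\]
We have $I=\sum_\lambda I_\lambda$, where $\lambda$ runs over all integer powers of two and
\[
I_\lambda(g)=\lambda\int_{1\le|t|<2}\int\Psi(\lambda t)\rho_0(x)e^{i\lambda tg(x)}\,dx\,dt .
\]

\emph{Almost orthogonality.} Let $\zeta(x,t)$ be a smooth cutoff equal to $1$ on $V\times\{1\le|t|\le2\}$ and supported within distance $1/4$ of this set. Its derivatives can be bounded independently of $V$.

Let $d=g-g'$ for distinct $g,g'\in\mathcal G$, and let $b$ be as in (a). If $\kappa$ is the leading coefficient of $d$, then
\[
d(b)=d(x)+\nabla d(x)\cdot(b-x)+\kappa|b-x|^2 .
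\]
On the support of $\zeta$ we have $|b-x|\ge1/4$. Therefore $\|d\|\lesssim1+|d(x)|+|\nabla d(x)|$ there. If $\|d\|\ge C$, the phase $t\,d(x)/\|d\|$ thus has gradient in $(x,t)$ of length at least $c$. Its derivatives are bounded. Repeated integration by parts gives
\[
\Big|\iint\zeta^2e^{i\lambda t\,d(x)}\,dx\,dt\Big|\lesssim(1+\lambda\|d\|)^{-k-3}.
\]
For $\|d\|<C$ the integral is $O(1)$.

The set $\mathcal G$ is $1$-separated in a space of dimension $k+2$. So the Gram matrix of the functions $\zeta e^{i\lambda tg}$, $g\in\mathcal G$, has absolute row sums $O(1+\lambda^{-k-2})$. Its operator norm obeys the same bound, and hence
\[
\Big(\sum_{g\in\mathcal G}|I_\lambda(g)|^2\Big)^{1/2}
\lesssim\lambda\big(1+\lambda^{-(k+2)/2}\big)\min\{(R\lambda)^{k+2},\lambda^{-2}\}\,\|\rho_0\|_2 .
\]
The sum of the right side over $\lambda$ is $O(R^{k+2}\|\rho_0\|_2)$. By \eqref{eq:large} we get $|\mathcal G|^{1/2}\lesssim LR^{k+2}\|\rho_0\|_2$. Now apply \eqref{eq:trunc}.
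\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:cross}]
Let $V=\{x\in D:\dist(x,B)\ge1/2\}$ and $V'=D\setminus V$. Then $A\subset V$, $B\subset V'$ and $\dist(V',A)\ge1/2$. By H\"older's inequality $\mu(D)\lesssim N$, and in particular $\E S<\infty$.

\medskip\noindent\emph{Step 1: perturbing the circumsphere.}
Let $\sigma$ be a crossing simplex. Let $g_\sigma\in\mathcal Q$ vanish on $\sigma$ and be positive outside its circumsphere. Normalize it so that its largest coefficient in absolute value is $\pm1$. Choose, by a fixed rule, a signed coordinate functional $\omega$ on $\mathcal Q$ with $\omega(g_\sigma)=1$.

The only elements of $\mathcal Q$ that vanish on $\sigma$ are the multiples of $g_\sigma$. So evaluation on $\sigma$ is a bijection from $\ker\omega$ to $\R^{k+1}$. For $x\in\sigma$ and $e=\sigma\setminus\{x\}$, let $v_e$ be a unit vector spanning $\{g\in\ker\omega:g|_e=0\}$. It depends only on $e$ and $\omega$. Put
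\[
\lambda_x=\frac{v_e}{v_e(x)},\qquad z_x=|v_e(x)|,\qquad
\ell_x=\min\Big\{1,\ \min_{y\in\Pi\setminus\sigma}\frac{g_\sigma(y)}{|v_e(y)|}\Big\}.
\]
Let $h_x$ be the power of two with $h_x\le z_x\ell_x<2h_x$. Then $h_x\le z_x\lesssim1$. Also $h_x\|\lambda_x\|\le1$, and $h_x|\lambda_x|\le g_\sigma$ on $\Pi\setminus\sigma$.

Label the vertices $x_0,\dots,x_k$ so that $x_0$ maximizes $h_x$ over $\sigma\cap A$ and $x_1$ maximizes it over $\sigma\cap B$. Make all other choices lexicographically. Write $h_i$ for $h_{x_i}$, and similarly $\lambda_i,z_i,\ell_i$. Let $V_i\in\{V,V'\}$ be the set containing $x_i$. For $u\in(0,1)^{k+1}$ define
\[
g_{\sigma,u}=g_\sigma-\frac1{2k+2}\sum_{i=0}^ku_ih_i\lambda_i .
\]
Then $\omega(g_{\sigma,u})=1$, $\|g_{\sigma,u}\|\lesssim1$, and
\begin{equation}\label{eq:pert}
g_{\sigma,u}(x_i)=-\frac{u_ih_i}{2k+2},\qquad
\tfrac12g_\sigma\le g_{\sigma,u}\le\tfrac32g_\sigma\ \text{ on }\Pi\setminus\sigma .
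\end{equation}

Let $L=C_3\log^{k+2}N$. The constants $C_1,C_2,C_3$ will be chosen in this order. Call $(\sigma,u)$ \emph{good} if
\begin{enumerate}
\item[(G1)] $h_i\ge N^{-C_1}$ for $0\le i\le k$;
\item[(G2)] $\mu\{g_{\sigma,u}<0\}\le L$;
\item[(G3)] $\mu\{x\in V_i:|g_{\sigma,u}(x)|\le C_2h_i\}\ge1/L$ for $2\le i\le k$.
\end{enumerate}
Call $\sigma$ \emph{regular} if its good values of $u$ have Lebesgue measure at least $1/2$.

\medskip\noindent\emph{Step 2: few pairs are bad.}
We estimate
\[
J=\E\sum_\sigma\int\one\{(\sigma,u)\text{ is not good}\}\,du .
\]

If (G1) fails, then some $z_i$ or some $g_\sigma(y)$, $y\in\Pi\setminus\sigma$, is at most $\varepsilon=CN^{-C_1/2}$. Each of these numbers is the absolute value, at one point, of a quadratic of norm at least $1$ determined by $\omega$ and at most $k+1$ other points. For $\|g\|\ge1$ the set $\{x\in D:|g(x)|\le\varepsilon\}$ has volume $O(\varepsilon^{1/2})$, and so has mass $O(N\varepsilon^{1/(2q')})$. By the Mecke formula, the contribution to $J$ is $O(N^{k+2}\varepsilon^{1/(2q')})$. This is $O(1)$ for large $C_1$.

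From now on assume (G1), so that each $h_i$ has $O(\log N)$ possible values. The labelled vertices, the $h_i$ and $u$ determine $g_{\sigma,u}$. By \eqref{eq:pert}, the set $\{g_{\sigma,u}<0\}$ contains no further point of $\Pi$. So failures of (G2) contribute $O((N\log N)^{k+1}e^{-L})$, which is $O(1)$ for large $C_3$.

For (G3), fix $i\ge2$ and apply the Mecke formula to the single vertex $x=x_i$. The other vertices form a labelled face $e$ of $\Pi$. This face meets both $A$ and $B$, because it contains $x_0$ and $x_1$. Hence there are $O(S+1)$ possible $e$.

Fix $\Pi$, $e$ and $u$. Fix also $\omega$, the numbers $h_0,\dots,h_k$, the set $V_i$, and a power of two $z$ with $z\le z_i<2z$. These last parameters have $O(\log^{k+2}N)$ possible values. Let $Z$ be the set of $x$ such that $e\cup\{x\}$ is a simplex of $\Pi\cup\{x\}$ with these labels and parameters, and (G3) fails at $i$. We claim that
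\begin{equation}\label{eq:Z}
\mu(Z)\le3/L .
\end{equation}

For $x\in Z$ write $g_x=g_{e\cup\{x\},u}$. The values of $g_x$ on $e$, and the value $\omega(g_x)$, do not depend on $x$. Thus
\[
g_x=g_*+s(x)v_e
\]
for a fixed $g_*\perp v_e$, and $|s(x)|\lesssim1$. The number $s(x)$ lies in the fixed interval
\[
\mathcal I=\{s:g_*+sv_e>0\text{ on }\Pi\setminus e\}.
\]
Its distance to $\partial\mathcal I$ is $\min_{y\in\Pi\setminus e}g_x(y)/|v_e(y)|$. If $\ell_i<1$, this is at most $\frac32\ell_i$ by \eqref{eq:pert}. If $\ell_i=1$, then $|s(x)|\lesssim\ell_i$. Since $\ell_i\le2h_i/z$, the number $s(x)$ is always within $Ch_i/z$ of zero or of an endpoint of $\mathcal I$.

Split $Z$ into three parts accordingly. For $x,x'$ in the same part,
\[
|g_x(x')|\le|g_{x'}(x')|+|s(x)-s(x')|\,|v_e(x')|\le C_2h_i ,
\]
where $C_2$ depends only on $k$. So the part containing $x$ is a subset of $\{x'\in V_i:|g_x(x')|\le C_2h_i\}$. That set has mass less than $1/L$, because (G3) fails for $x$. This proves \eqref{eq:Z}.

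Altogether,
\[
J\le C+CL^{-1}(\log N)^{k+2}(\E S+1)\le C+\tfrac14\E S
\]
for large $C_3$. Since $\E(S-S^*)\le2J$, we obtain $\E S\le2\E S^*+C$.

\medskip\noindent\emph{Step 3: a lower bound on volume.}
Fix $\Pi$. Sort the regular simplices by $\omega$, $h_0,\dots,h_k$ and $V_2,\dots,V_k$. There are $O(\log^{k+1}N)$ classes. Consider a class with $m\ge1$ members, and let
\[
\mathcal R=\{\,t\,g_{\sigma,u}:\ \sigma\text{ in the class},\ (\sigma,u)\text{ good},\ 1\le t\le2\,\}\subset\mathcal Q .
\]
Different simplices contribute disjoint sets, since $\sigma=\Pi\cap\{g_{\sigma,u}<0\}$.

Let $w_\sigma$ be the absolute determinant of the linear map $g\mapsto(\omega(g),g(x_0),\dots,g(x_k))$. By \eqref{eq:pert}, the contribution of $\sigma$ has volume at least $c\,h_0\cdots h_k/w_\sigma$. The rows of the determinant are $\omega$ and the vectors $(|x_i|^2,x_i,1)$. Thus $w_\sigma$ is at most $C$ times the $k$-dimensional volume of the lifted simplex. The lifted simplices are distinct facets of a convex polytope of bounded diameter, so $\sum_\sigma w_\sigma\lesssim1$. The Cauchy--Schwarz inequality gives
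\begin{equation}\label{eq:lowvol}
\operatorname{vol}\mathcal R\gtrsim m^2h_0h_1\cdots h_k .
\end{equation}

\medskip\noindent\emph{Step 4: upper bounds on volume.}
Let $G_A(g)=\min_{\Pi\cap A}g$ and $G_B(g)=\min_{\Pi\cap B}g$. By the choice of $x_0$ and $x_1$, we have $-h_0\le G_A\le0$ and $-h_1\le G_B\le0$ on $\mathcal R$. We first show that every ball $\mathcal B\subset\mathcal Q$ of radius $h$ satisfies
\begin{equation}\label{eq:ball}
\operatorname{vol}(\mathcal R\cap\mathcal B)\lesssim h^k\min\{h,h_0\}\min\{h,h_1\}.
\end{equation}
The functions $G_A,G_B$ are $C$-Lipschitz. So on $\mathcal R\cap\mathcal B$ they take values in intervals of lengths $a_0\lesssim\min\{h,h_0\}$ and $a_1\lesssim\min\{h,h_1\}$. Choose a unit vector $\xi$ with $\xi\cdot(x-y)\ge1$ for $x\in A$ and $y\in B$. On a plane $\{g+s\,\xi\cdot x+t:s,t\in\R\}$, the difference $G_A-G_B$ is independent of $t$ and increases in $s$ at rate at least $1$. Hence $s$ is confined to an interval of length $a_0+a_1$. Given $s$, the variable $t$ is confined to an interval of length $\min\{a_0,a_1\}$. The area is thus at most $2a_0a_1$, and Fubini's theorem gives \eqref{eq:ball}.

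Since $\mathcal R$ lies in a ball of radius $C$, it follows that
\begin{equation}\label{eq:up0}
\operatorname{vol}\mathcal R\lesssim h_0h_1 .
\end{equation}

Now fix $i\ge2$ and put $h=2C_2h_i$. Suppose that $V_i=V$; otherwise exchange the roles of $A$ and $B$. Split $\mathcal R$ into at most $1+h_1/h$ pieces, on each of which $G_B$ varies by at most $h$. Let $g,g'$ lie in one piece, and let them attain their minima over $\Pi\cap B$ at $y$ and $y'$. Then $(g-g')(y)\le h$ and $(g-g')(y')\ge-h$. So $|g-g'|\le h$ at some point of the segment $[y,y']\subset B$.

Take a maximal $h$-separated subset of the piece and divide its elements by $h$. By the last observation, (G2) and (G3), Lemma \ref{lem:spheres} applies with intensity $\rho\one_{V_i}$. The piece is therefore covered by $O(L^C\|\rho\one_{V_i}\|_q^{q'})$ balls of radius $h$. Since $(1+h_1/h)\min\{h,h_1\}\le2h_1$, estimate \eqref{eq:ball} yields
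\begin{equation}\label{eq:upi}
\operatorname{vol}\mathcal R\lesssim L^C\|\rho\one_{V_i}\|_q^{q'}\,h_i^k\,h_0h_1,\qquad 2\le i\le k .
\end{equation}

Take the geometric mean of the $k$ bounds \eqref{eq:up0} and \eqref{eq:upi}, and compare it with \eqref{eq:lowvol}. All the scales $h_i$ cancel, leaving
\[
m^2\lesssim L^C\prod_{i=2}^k\|\rho\one_{V_i}\|_q^{q'/k}.
\]
Summing over the classes bounds $S^*$. In the situation of \eqref{eq:mixed}, exactly $j$ of the functions $\rho\one_{V_i}$ equal $\rho\one_A$ and the others equal $\rho\one_B$. This gives \eqref{eq:mixed}.
\end{proof}

The next lemma transfers bounds from Poisson processes to independent points.

\begin{lemma}\label{lem:compare}
Let $\Pi$ be a Poisson process with intensity $\rho=np$, and let $W\subset\R^k$ be a Borel set. For any Borel family of $(k+1)$-point sets, the expected number of simplices of $U_n\cap W$ in the family is at most $e^{k+1}$ times the same quantity for $\Pi\cap W$. In both models, the expected number of $j$-point subsets in $W$ is at most $\mu(W)^j$.
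\end{lemma}

\begin{proof}
Given $k+1$ of the points, let $O$ be the part of their open circumball that lies in $W$. The other points avoid $O$ with probability $\prod_i(1-\int_Op_i)\le e^{k+1}e^{-\mu(O)}$, where $i$ runs over the other indices. Also, the sum of $p_{i_1}(x_1)\cdots p_{i_j}(x_j)$ over distinct indices is at most $\rho(x_1)\cdots\rho(x_j)$. Both claims now follow from the Mecke formula.
\end{proof}

\paragraph{Decomposition by scale.}
Consider a face in $[0,1]^k$ whose diameter is $\ell=|x-y|>0$, where $x$ and $y$ are two of its vertices. Let $r$ be the power of two with $c_0r\le\ell<2c_0r$. Choose closed dyadic cubes $A\ni x$ and $B\ni y$ of side $r$ in $[0,1]^k$. Then $\dist(A,B)\ge r$, and each $A$ has $O(1)$ possible partners $B$.

Let $D_A$ be the ball of radius $12c_0r$ concentric with $A$. It contains $\mathbb B(x,5\ell)$, and hence contains $B$ and the face. The face survives when the points outside $D_A$ are deleted. Translating and dilating by $1/r$ puts us in the setting of Lemma \ref{lem:cross}, with an intensity whose $L^q$ norm is
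\[
N_A=r^{k/q'}\|\rho\one_{D_A}\|_q .
\]
Note that $\mu(D_A)\lesssim N_A$. For a fixed $r$, the balls $D_A$ have bounded overlap.

\begin{proof}[Proof of Theorem \ref{thm:phi}]
Put $\rho=np$. The argument also covers any Poisson process on $[0,1]^k$ with $\int\rho\le n$ and $\rho\le n\phi$, where $n>0$ is real and $\phi\ge1$. We use that version later.

Fix a scale $r$, and put $m=nr^k$ and $n_A=\mu(D_A)$. There are $n/m$ cubes $A$. We have $\sum_An_A\lesssim n$ and $n_A\lesssim\phi m$. With $q=2$ we also have $N_A^2\le\phi mn_A$.

Every edge between $A$ and $B$ lies in a crossing simplex, unless $D_A$ contains at most $k$ points. By Lemmas \ref{lem:cross} and \ref{lem:compare}, the expected number of these edges is
\[
\lesssim\min\{n_A^2,\,1+Y_A\},\qquad Y_A=(\phi mn_A)^{(k-1)/(2k)}\log^C(3+\phi m).
\]
We sum over three ranges of scales.

If $m\le1/\phi$, then $\sum_An_A^2\lesssim n\phi m$. These scales contribute $O(n)$ in total.

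If $m>\phi^k$, Jensen's inequality gives
\[
\sum_A(1+Y_A)\lesssim n\phi^{1/2}m^{-1/k}\log^C(3+m).
\]
These scales also contribute $O(n)$.

There are $O(\log(3\phi))$ remaining scales. For these we use
\[
\min\{n_A^2,1+Y_A\}\le n_A+n_A^{2/(k+1)}Y_A^{k/(k+1)}
\lesssim n_A+n_A^{1-\alpha_k}(\phi m)^{\alpha_k}\log^C(3\phi).
\]
By Jensen's inequality, the sum over $A$ is $O(n\phi^{\alpha_k}\log^C(3\phi))$.
\end{proof}

In three dimensions, \eqref{eq:mixed} gives a better local estimate.

\begin{lemma}\label{lem:three}
Let $k=3$ and $1<q\le2$. Let $A,B\subset D$ be unit cubes with $\dist(A,B)\ge1$. Let $\Pi$ be a Poisson process on $D$ with $N=\|\rho\|_q\ge3$. If $q>4/3$, the expected number of edges between $A$ and $B$ is $O(N^{1-c})$. If $q\le4/3$, it is $O(N^{2q/(5q-4)}\log^CN)$.
\end{lemma}

\begin{proof}
Split $\rho$ into the layers $\rho_1=\rho\one_{\{\rho\le N\}}$ and $\rho_\phi=\rho\one_{\{\phi N/2<\rho\le\phi N\}}$ for $\phi=2,4,8,\dots$. Then
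\[
\textstyle\int\rho_\phi\lesssim N\phi^{1-q},\qquad\|\rho_\phi\|_2\lesssim N\phi^{1-q/2}.
\]
The layers with $\phi^{q-1}>N^2$ have total mass $O(1/N)$. Their points therefore belong to $O(1)$ edges in expectation. Only $O(\log N)$ layers remain.

An edge from layer $\phi$ in $A$ to layer $\phi'$ in $B$ survives in the subprocess $\Pi'$ with intensity $\rho_\phi\one_A+\rho_{\phi'}\one_B$. So it suffices to prove the bounds for each such $\Pi'$.

Apply Lemma \ref{lem:cross} to $\Pi'$ with exponent $2$. The $L^2$ norm of its intensity is at most $N^C$. Let $S_j$, $j=0,1,2$, count the regular simplices with $j+1$ vertices in $A$, and put $P=\phi\phi'$. By \eqref{eq:mixed}, $S_1\lesssim N^{2/3}P^{(2-q)/6}\log^CN$. The expected number of pairs of points in $A\times B$ is $O(N^2P^{1-q})$. Hence the expected number of edges between $A$ and $B$ is
\begin{equation}\label{eq:three}
\lesssim1+\E S_0+\E S_2+\min\{N^{2/3}P^{(2-q)/6},\,N^2P^{1-q}\}\log^CN .
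\end{equation}

A simplex counted by $S_2$ contains a Delaunay triangle of $\Pi'\cap A$, and each triangle lies in at most two simplices. So $S_2$ is at most four times the number of edges of $\Pi'\cap A$. Apply the Poisson version of Theorem \ref{thm:phi}, with $CN\phi^{1-q}$ in place of $n$ and $\phi^q$ in place of $\phi$. Together with the count of pairs, this gives
\begin{equation}\label{eq:pure}
\E S_2\lesssim\min\{N\phi^{1-3q/4},\,N^2\phi^{2-2q}\}\log^CN .
\end{equation}
Every bound for $S_2$ applies to $S_0$ with $\phi'$ in place of $\phi$.

Suppose that $q\le4/3$. In each of the two minima, the first term is nondecreasing and the second is decreasing. The terms agree at $P=N^{8/(5q-4)}$ and at $\phi=N^{4/(5q-4)}$, respectively. In both cases the common value is $N^{2q/(5q-4)}$, as required.

Suppose that $q>4/3$. If $\phi>N^{1/2}$, then \eqref{eq:pure} is $O(N^{1-c})$. Otherwise \eqref{eq:mixed} gives $S_2\lesssim N^{5/6}\log^CN$. If $P\le N$, the minimum in \eqref{eq:three} is at most $N^{5/6}$. If $P>N$, bound it by the geometric mean of its terms with weights $3/4$ and $1/4$. This mean is $NP^{(4-3q)/8}\le N^{1-c}$.
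\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:linear}]
We may assume $q\le2$, since $\|p\|_q$ increases with $q$. Put $\rho=np$. For $K\ge0$, call a simplex $\sigma$ \emph{heavy} if $\mu(\mathbb B(v,\operatorname{diam}\sigma))\ge K$ for some vertex $v$. We prove that
\begin{equation}\label{eq:heavy}
\E\,\#\{\text{heavy simplices}\}\lesssim(1+K)^{-c}\|\rho\|_q .
\end{equation}
The case $K=0$ is the first assertion of the theorem. By Lemma \ref{lem:compare}, it suffices to prove \eqref{eq:heavy} for the Poisson process.

\emph{Summation over scales.} Suppose first that $q>2k/(k+1)$, so that $q'(k-1)/(2k)<1$. Use Lemma \ref{lem:cross} when $N_A\ge3$, and count subsets otherwise. For some $\theta\in(0,1)$, each cube $A$ then accounts for $O(\min\{N_A^2,N_A^\theta\})$ simplices in expectation. A heavy simplex is assigned to a cube with $N_A\gtrsim K$. Fix $\theta'\in(\theta,1)$ and put $\Phi(s)=\min\{s^2,s^{\theta'}\}$. The left side of \eqref{eq:heavy} is then
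\begin{equation}\label{eq:sum}
\lesssim(1+K)^{\theta-\theta'}\sum_A\Phi(N_A),
\end{equation}
where $A$ runs over the dyadic cubes of all sizes.

Let $\rho^*=(\mathcal M(\rho^q))^{1/q}$, where $\mathcal M$ is the Hardy--Littlewood maximal operator. If $A$ has side $r$ and $x\in A$, then $N_A\lesssim r^k\rho^*(x)$. Summing two geometric series gives
\[
\sum_A\Phi(N_A)\lesssim\int_{[0,1]^k}\sum_rr^{-k}\Phi\big(r^k\rho^*(x)\big)\,dx
\lesssim\int_{[0,1]^k}\rho^*(x)\,dx .
\]
The weak type $(1,1)$ inequality \citep[Chapter I]{Ste} gives $\operatorname{vol}\{\rho^*>t\}\lesssim t^{-q}\|\rho\|_q^q$. Since $q>1$, the last integral is $O(\|\rho\|_q)$. This proves \eqref{eq:heavy}.

Now let $k=3$ and $q>4/3$. Call an edge of length $\ell$ heavy if $\mu(\mathbb B(x,4\ell))\ge K$ for one of its endpoints $x$. By Lemma \ref{lem:three}, the bound \eqref{eq:sum} holds for the expected number of heavy edges.

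Let $\sigma$ be a heavy simplex with diameter $|x-y|$. A third vertex $w$ is at distance at least $|x-y|/2$ from one of $x,y$, say from $x$. Then both $\{x,y\}$ and $\{x,w\}$ are heavy, and $\{y,w\}$ is an edge of the link of $x$. By planarity, the number of such link edges is at most three times the number of heavy edges at $x$. Each triangle lies in at most two simplices. So there are at most twelve times as many heavy simplices as heavy edges, and \eqref{eq:heavy} follows.

\emph{The law of large numbers.} Let $W_n$ be the number of simplices of $U_n$ that contain $X_1$. By \eqref{eq:heavy} and symmetry, the heavy ones contribute $O((1+K)^{-c}\|p\|_q)$ to $\E W_n$. The others lie in a ball around $X_1$ that is determined by $X_1$ and has $\mu$-mass at most $K$. Given $X_1$, the number of other points in this ball is binomial with mean at most $K$. So for fixed $K$, the number of these simplices is bounded in $L^2$ uniformly in $n$. It follows that $(W_n)$ is uniformly integrable. So is the degree of $X_1$, which is at most $kW_n$.

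We now use the following case of Theorem 2.1 of \citet{PY}. Let $H(x;F)\ge0$ be bounded and invariant under translations and dilations. Let $\mathcal P$ be a unit-rate Poisson process with a point added at the origin. Suppose that $H(0;\mathcal P)$ is unaffected by changes outside a ball of almost surely finite radius. Then, for i.i.d.\ points with any density,
\[
n^{-1}\sum_{x\in U_n}H(x;U_n)\to\E H(0;\mathcal P)\qquad\text{in }L^1 .
\]
The degree of $x$ and the number of simplices at $x$ are determined by its Voronoi cell. The cell of the origin in $\mathcal P$ is almost surely bounded. So both quantities satisfy these hypotheses after truncation at any level. Uniform integrability allows us to remove the truncation. The two sums are $2|E_n|$ and $(k+1)T_n$, which gives the stated limits.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sub}]
Put $N=n\|p\|_q$ and $\gamma=2q/(5q-4)\ge1$. By Lemma \ref{lem:compare} and the planarity of links, it suffices to count the edges of the Poisson process. At scale $r$, bounded overlap and H\"older's inequality give
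\[
\sum_AN_A^q\lesssim r^{3(q-1)}N^q,\qquad\sum_AN_A\lesssim N .
\]
If $r^{3(q-1)}N^q\le1$, then $N_A\lesssim1$, and counting pairs gives $O(N_A^2)=O(N_A^q)$ edges per cube. These scales contribute $O(1)$ in total. There are $O(\log N)$ other scales. At these, Lemma \ref{lem:three}, or the count of pairs when $N_A<3$, gives $O(N_AN^{\gamma-1}\log^CN)$ edges per cube. Summing yields $O(N^\gamma\log^CN)$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
The edges of length at least $\delta$ are assigned to a number of pairs $(A,B)$ that depends only on $k$ and $\delta$. Lemmas \ref{lem:cross} and \ref{lem:compare} with $q=2$ give the first claim.

Let $Z_n$ consist of the points of $U_n$ that lie on the boundary of an open ball of radius $\delta/2$ disjoint from $U_n$. If $f_{U_n\cup F}(x)>\delta$, then $x$ has an edge longer than $\delta$. Shrinking the empty ball of this edge towards $x$ shows that $x\in Z_n$.

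Add an independent point $Y$, uniform on $[-1,2]^k$. Given $U_n$ and $x\in Z_n$, the point $Y$ falls in the empty ball at $x$, at distance at least $\delta/2$ from $x$, with probability at least $c\delta^k$. In that case $\{x,Y\}$ is an edge of $U_n\cup\{Y\}$. So $c\delta^k\E|Z_n|$ is at most the expected number of edges of $U_n\cup\{Y\}$ of length at least $\delta/2$. Rescale $[-1,2]^k$ to the unit cube and apply the first claim.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Consider the boxes of Section \ref{sec:flats}. For grid points $u,v$ put $t=(1+|u|^2-|v|^2)/2$ and
\[
g(x)=|x-(u,v,te)|^2-|v|^2-t^2 .
\]
Then $g(u',0,0)=|u'-u|^2$ and $g(0,v',e)=|v'-v|^2$ for all $u',v'\in\R^a$. The gradient of $g$ is bounded near the boxes. Hence $g\le C\varepsilon/m^2$ on the two boxes indexed by $u$ and $v$, and $g\ge(1-C\varepsilon)/m^2$ on all the others. For small $\varepsilon$, the ball $\{g<1/(2m^2)\}$ contains these two boxes and misses the rest. All these balls lie in one cube of side $C$.

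Given a cube $Q$, map that cube onto $Q$ by a similarity. Let $p_{Q,m}$ be the uniform density on the images of the boxes. Then
\[
p_{Q,m}\lesssim m^{a/\beta_k}/\operatorname{vol}Q .
\]
Suppose that the sampling density equals $\pi p_{Q,m}$ on $Q$, where the weight $\pi$ is such that $n\pi/m^a$ lies between two positive constants. With probability bounded below, the boxes of $u$ and $v$ then contain exactly one point each, and these two points form an edge. So the expected number of edges inside $Q$ is at least a constant times $m^{2a}$.

(i) Let $m=\lfloor c\min\{n,\phi^{\beta_k}\}^{1/a}\rfloor$ with $c$ small. If $m<2$, take the uniform density and use $|E_n|\ge n-1$. Otherwise divide $[0,1]^k$ into $J^k$ equal cubes $Q$, where $J=\lfloor(n/m^a)^{1/k}\rfloor$. Let $p=J^{-k}\sum_Qp_{Q,m}$. Then $p\le Cm^{a/\beta_k}\le\phi$, and $\E|E_n|\gtrsim J^km^{2a}\gtrsim nm^a$.

(ii) Choose disjoint cubes $Q_0,Q_1,\dots$ in $[0,1]^k$, where $Q_l$ has side $c(l+1)^{-2}$. For $l\ge1$ put $m_l=2^l$ and $\pi_l=c_bm_l^{-ab}$, with $c_b>0$ so small that $\sum_l\pi_l<1$. Let $p=\pi_lp_{Q_l,m_l}$ on $Q_l$, and spread the remaining mass uniformly over $Q_0$. We have
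\[
\|\pi_lp_{Q_l,m_l}\|_q\lesssim c_b\,m_l^{-ab}\big((l+1)^{2k}m_l^{a/\beta_k}\big)^{1-1/q}.
\]
This is summable in $l$ because $b>(1-1/q)/\beta_k$, so $p\in L^q$. For each large $n$, choose $l$ such that $m_l^{a(1+b)}$ is within a constant factor of $n$. Then $n\pi_l/m_l^a$ lies between two positive constants. The cube $Q_l$ alone contributes at least a constant times $m_l^{2a}$ edges in expectation, and $m_l^{2a}$ is of order $n^{2/(1+b)}$.
\end{proof}

\end{document}
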